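# Doubly Exponential Worst-Case Noise Attenuation in Feedback Control of Bounded Jacobian Systems via Recursive Convex Framers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a bounded Jacobian discrete-time plant can be controlled by stabilizing an interval observer in place of the plant. We consider two-block strict-feedback plants with $n$ states and Jacobian bound $\Lambda$ that are reconstructible in two steps, and framers that are certified by a one-step set inclusion. For even $n\ge14$ and $\Lambda$ above a fixed power of $n$, the best closed-loop bound on a convex framer is $\exp(\Lambda^{\Theta(n)})$ in the worst case over plants. The lower bound uses an open-loop deadbeat plant with an uninformative output. It holds for every controller, even if the framer is a union of $\Lambda^{cn}$ convex sets for a small constant $c>0$, and it rules out separated designs with such framers. The upper bound is achieved by one interval observer in adaptive coordinates. With $\Lambda^{O(n)}$ boxes, separation is restored and the bound becomes polynomial in $\Lambda$.

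## I. Introduction

When disturbances are known only through bounds, a natural way to control a nonlinear plant is to enclose its state in a computable set, called a framer, and to regulate that set. Any bound on the framer is then a guarantee for the plant. Such guarantees are conservative, because each update replaces a curved set by a simple one and later updates amplify the excess. This is the wrapping effect [1].

Many remedies exist. They include time-varying coordinates [2], optimized observer gains [3], zonotopes and constrained zonotopes [4], [5], and unions of boxes [6]. The comparison in [7] covers many of them, and the experiments in [6] report set explosion for several.

In control design, the work in [8] stabilized continuous-time plants through their interval observers. For bounded Jacobian discrete-time plants, Khajenejad [9] added a nonlinear feedback term intended to tighten the intervals, stated a separation principle, and minimized a noise attenuation level by semidefinite programming. The follow-up [10] uses dynamic controllers. These works give sufficient conditions. They leave open how much better coordinates, richer sets or other feedback laws could achieve.

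*Contributions.* We answer this question for two-block strict-feedback plants that are reconstructible in two steps, and for framers certified by a one-step inclusion. Let $\mu_N(n,\Lambda)$ be the best closed-loop bound on a framer made of $N$ convex pieces, under unit noise and for the worst plant. There are absolute constants $c,C>0$ such that, for even $n\ge14$ and $\Lambda\ge n^C$,

$$
\begin{aligned}
\exp(\Lambda^{cn})\le\mu_N(n,\Lambda)&\le\exp(\Lambda^{Cn})&&\text{if }1\le N\le\Lambda^{cn},\\
\mu_N(n,\Lambda)&\le\Lambda^{C}&&\text{if }N\ge\Lambda^{Cn}.
\end{aligned}\tag{1}
$$

The plant in the lower bound has an uninformative output and, without noise, comes to rest in two steps under zero input. Yet any controller that keeps a framer with at most $\Lambda^{cn}$ pieces bounded must send this plant a doubly exponential distance from the origin infinitely often. The lower bound in (1) also holds with an observable output for observers that use output injection, as in [9], [10].

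The upper bound for $N=1$ requires no smallness of the nonlinearity and no feasibility condition. The controller moves the plant to a region where its dynamics are nearly affine, which is a set-valued form of the dual effect [11]. Such a region exists by the quantitative differentiation theory initiated in [12], which we use in the form proved in [13].

The examples in [14], [15] resist affine approximation over a singly exponential range of radii, and Section V uses their lacunary idea. For (1) we need a longer range, and a property that reproduces itself under the framer recursion. Our construction borrows the superposition of localized oscillations from Nash [16] and the trace-exponential potential from Ahlswede and Winter [17].

## II. Preliminaries

*Notation.* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, its pseudoinverse is $A^+$, and $J_f$ is the Jacobian of $f$. For a set $X$, $X-X$ is its set of differences. The letters $c,C$ denote positive absolute constants that may change from line to line.

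**Proposition 1** (Affine Approximation [13, Theorem 2]). *There is an absolute constant $c_0$ with the following property. Let $\Psi$ be an $L$-Lipschitz map from a ball of radius $\bar\rho$ in $\mathbb R^n$ to a Euclidean space, and let $0<\epsilon\le1/2$. Then $\Psi$ is within $\epsilon L\rho$ of an affine map on some sub-ball of radius $\rho\ge\bar\rho\exp(-\epsilon^{-c_0n})$.*

**Proposition 2** (Standard Facts).

1. *(John [18]) A nonempty compact convex $K\subset\mathbb R^n$ contains a possibly degenerate ellipsoid whose $n$-fold dilation about its center contains $K$.*
2. *(Auerbach [19]) A convex body $K\subset\mathbb R^n$ lies in a parallelotope $X$ with $X-X\subseteq n(K-K)$.*
3. *(Golden–Thompson [20]) $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$.*
4. *([21]) A standard Gaussian $p\times4p$ matrix $G$ satisfies $\mathbb E\|G^+\|_F^2=p/(3p-1)$.*
5. *A subset of a ball of radius $r$ in a $d$-dimensional normed space contains an $\epsilon$-net with at most $(1+2r/\epsilon)^d$ points.*

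For item 2, take the interval hull of $K$ in an Auerbach basis of the norm with unit ball $K-K$.

## III. Problem Formulation

***System Assumptions.*** Let $n=2m$ and $x=(\xi,\zeta)\in\mathbb R^m\times\mathbb R^m$. Consider

$$
\mathcal G:\quad x_{k+1}=f(x_k)+Bu_k+w_k,\qquad y_k=g(x_k)+v_k,\tag{2}
$$

in the strict-feedback form

$$f(\xi,\zeta)=\big(\zeta+f_1(\xi),\,f_2(\xi,\zeta)\big),\qquad Bu=(0,u).$$

Here $x_0,w_k\in[-1,1]^n$ and $v_k\in[-1,1]^l$, with $l\le n$.

**Assumption 1.** The maps $f,g$ are known and differentiable, $f(0)=0$, and $\|J_f\|,\|J_g\|\le\Lambda$ everywhere.

**Assumption 2** (Two-Step Reconstructibility). For all $x,x',u$, the successors $x_+=f(x)+Bu$ and $x'_+=f(x')+Bu$ satisfy

$$|f(x_+)-f(x'_+)|\le\Lambda\big(|g(x)-g(x')|+|g(x_+)-g(x'_+)|\big).$$

Denote this class of plants by $\mathcal C(n,\Lambda)$. It is a subclass of the plants in [9] in which both control and estimation are easy when no convex enclosure is required.

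**Problem 1.** Find the smallest closed-loop bound on the framer that can be guaranteed for all plants in $\mathcal C(n,\Lambda)$, when the observer and the controller are optimized jointly.

## IV. Limits of Framer-Based Control Design

We first specify the designs over which we optimize.

**Definition 1** (Design). A *design with $N$ pieces* starts from $X_0=[-1,1]^n$. From $y_0,\dots,y_k$ it selects an input $u_k$ and a union $X_{k+1}$ of at most $N$ compact convex sets such that

$$
X_{k+1}\supseteq Z_{k+1}\triangleq\{f(x)+Bu_k+w:\ x\in X_k,\ \|y_k-g(x)\|_\infty\le1,\ \|w\|_\infty\le1\}.\tag{3}
$$

By induction, $x_k\in X_k$. Memory and computation are unrestricted. The designs of [9], [10] have one piece, for every choice of gains. Filters that propagate parallelotopes, polytopes, zonotopes, ellipsoids or unions of boxes one step at a time also satisfy (3), with $X_k$ the predicted set. The definition does not cover multistep propagation or sets that are convex only in nonlinear coordinates.

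**Definition 2** (Attenuation Level). The *level* of a design is the supremum of $\max_{x\in X_k}|x|$ over all times, initial states and noise sequences. We let $\mu_N(n,\Lambda)$ be the supremum over $\mathcal G\in\mathcal C(n,\Lambda)$ of the infimum of the level over designs with $N$ pieces.

The proof of (1) has three steps.

1. We construct a Lipschitz map that is far from affine, in many directions, at every location and over a doubly exponential range of scales.
2. We place it in a plant so that its curvature doubles the framer at each step, whatever the input.
3. We design controllers that attain the upper bounds.

### A. Convex Framers and Rough Maps

In this subsection and the next, $m\ge7$, $p=\lfloor m/7\rfloor$, and $\lambda\ge m^{C_0}$ is an integer. We write $a\lesssim b$ for $a\le m^Cb$. The absolute constant $C_0$ is chosen last, so that every factor implied by $\lesssim$ is at most $\lambda^{1/2}$. Put

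$$N=\lfloor\lambda^{p/2}\rfloor,\qquad Q=(m+1)m^3.$$

A *disc* is a closed ball in an affine subspace of $\mathbb R^m$ of dimension $m-2p$.

**Definition 3** (Roughness). A map $H:\mathbb R^m\to\mathbb R^m$ is *$\epsilon$-flat* on $S$ if $|PH-\alpha|\le\epsilon$ on $S$ for some affine map $\alpha$ and some $P\in\mathbb R^{2p\times m}$ with orthonormal rows. It is *$\epsilon$-rough* on $S$ if $S$ is not a union of $N$ sets on each of which $H$ is $\epsilon$-flat.

Roughness passes to larger sets and smaller $\epsilon$. Adding a map that is within $\epsilon'$ of an affine map on $S$ leaves $H$ $(\epsilon-\epsilon')$-rough.

**Lemma 1** (Vertical Discs). *Let $\varphi$ be $nt$-rough on $S$, and let $N$ compact convex sets cover its graph over $S$. Then one of them contains $\{z\}\times D$ for a point $z$ and a disc $D$ of radius $t$.*

*Proof.* Let $K$ be one of the sets. Write its John ellipsoid as $(\xi^0,\zeta^0)+\{(U\eta,V\eta):|\eta|\le1\}$, and put $V_0=V(I-U^+U)$. Taking $\eta\in\ker U$ shows that $K$ contains $\{\xi^0\}\times(\zeta^0+\{V_0\eta:|\eta|\le1\})$.

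If $K$ contains no vertical disc of radius $t$, then $\sigma_{m-2p}(V_0)<t$. Let the rows of $P$ be the last $2p$ left singular vectors of $V_0$. Since $V=VU^+U+V_0$, every $(\xi,\zeta)\in K$ satisfies

$$|P(\zeta-\zeta^0)-PVU^+(\xi-\xi^0)|\le nt.$$

If this held for all $N$ sets, $\varphi$ would not be $nt$-rough. ∎

The next lemma supplies matrices that detect every disc, and oscillations that cannot cancel one another.

**Lemma 2** (Directions and Patterns).

*(a) There are $m^3$ matrices $M\in\mathbb R^{p\times(m-p)}$ of norm at most $m$ with the following property. For every subspace $E\subseteq\mathbb R^{m-p}$ of dimension at least $4p$, one of them has a right inverse with range in $E$ and norm at most $4$.*

*(b) There are smooth $\lambda\mathbb Z^p$-periodic maps $G_1,\dots,G_Q:\mathbb R^p\to\mathbb R^m$, with $|G_b|\le1$ and first and second derivatives $\lesssim1$, with the following property. Let $P_1,\dots,P_Q\in\mathbb R^{p\times m}$ have norm at most $1$, let $P_a$ have orthonormal rows, and let $\alpha,\alpha_b:\mathbb R^p\to\mathbb R^p$ be affine. Then fewer than $s_0\triangleq14Qm^2$ points $z\in\{1,\dots,\lambda\}^p$ satisfy*

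$$\Big|P_aG_a(z)+\sum_{b\ne a}P_bG_b(\alpha_b(z))-\alpha(z)\Big|\le\lambda^{-2}.\tag{4}$$

*Proof.* (a) Fix $V\in\mathbb R^{(m-p)\times4p}$ with orthonormal columns. By Proposition 2(4) and Markov's inequality, a standard Gaussian $M$ satisfies $\sigma_p(MV)\ge1/2$ and $\|M\|_F\le m$ with probability at least $1-1/8-1/7>1/2$.

The set of such $V$ has a $1/(4m)$-net in operator norm of size at most $(1+8m)^{m^2}<2^{m^3}$. So, with positive probability, each net point is served by one of $m^3$ independent samples. Replace the samples of norm above $m$ by zero. Every $V$ then satisfies $\sigma_p(MV)\ge1/4$ for some $M$.

(b) Choose the values $G_b(z)$, $z\in\{1,\dots,\lambda\}^p$, independently and uniformly in the unit ball. Extend them periodically and interpolate with disjointly supported smooth bumps.

Let $B_d$ be the unit ball of $\mathbb R^d$. Since $B_p\times B_{m-p}\subseteq\sqrt2B_m$ and $m\le14p$, the vector $P_aG_a(z)$ lies in a given ball of radius $2\lambda^{-2}$ with probability at most $(2^8\lambda^{-2})^p$.

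Fix $a$ and a set $S$ of $s_0$ points. By periodicity, the coefficients of $\alpha_b$ may be taken in $[0,\lambda]$. If (4) holds on $S$, then $\alpha|_S$ is bounded by $Q+1$, and it lies in a linear space of dimension at most $p^2+p$. Thus the parameters $(P_b,\alpha_b,\alpha|_S)$ range over a subset of a sup-norm ball of radius $\lambda$ in dimension at most $Qm^2$.

This subset has a $\lambda^{-4}$-net with at most $\lambda^{6Qm^2}$ points. Passing to the net changes the left side of (4) by $\lesssim\lambda^{-3}$, hence by at most $\lambda^{-2}$. Condition on $G_b$ for $b\ne a$, and take a union bound over $a$, $S$ and the net. The failure probability is at most

$$Q\,\lambda^{ps_0}\lambda^{6Qm^2}(2^8\lambda^{-2})^{ps_0}\le Q\lambda^{6Qm^2-s_0/2}<1.\qquad∎$$

We will add about $\lambda^p$ oscillations at different scales, so the triangle inequality cannot control the Jacobian of their sum. We use the potential

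$$\Phi(A)=\sum_{i=1}^m\cosh\sigma_i(A)=\tfrac12\operatorname{tr}\exp\begin{bmatrix}0&A\\A^\top&0\end{bmatrix}.$$

It is convex, and it satisfies $\|A\|\le\ln(2\Phi(A))$ and $\Phi(A+A')\le e^{\|A'\|}\Phi(A)$.

Given $A$, a matrix $M$ and a pattern $G$ from Lemma 2, we define a perturbation $h=h^0+h^1$. The part $h^0$ lowers $\Phi$ on a small set and spreads the compensating increase thinly. The part $h^1$ uses the resulting slack to insert $G$.

Work in singular bases of $A$, so that $A=\operatorname{diag}(\sigma_i)$. Put $\omega_i=\sinh\sigma_i$, and let $\kappa$ minimize $\lambda^i\omega_i$ over $1\le i\le p$. Then

$$\omega_\kappa\le\lambda^{1-\kappa}\omega_1,\qquad\omega_\kappa\le\lambda^{i-\kappa}\omega_i\quad(\kappa\le i\le p).\tag{5}$$

Choose a smooth $1$-periodic $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$, mean $\lambda^{-2}/2$, $|\beta'|\lesssim\lambda^2\sqrt\beta$ and $|\beta''|\lesssim\lambda^4$. The periodized square of a rescaled bump will do. The function $q(t)=\int_0^t(\lambda^{-2}/2-\beta)$ is periodic, with $|q|\le\lambda^{-2}$.

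Write $x''=(x_{p+1},\dots,x_m)$. For $\kappa\le i\le p$, set

$$\theta_i=x_i+(Mx'')_i,\qquad\Pi_i=\prod_{j=i}^p\beta(\theta_j),\qquad\gamma_i=\lambda^{-3-2(i-\kappa)}\,\frac{\omega_\kappa}{\omega_i},$$

with $\Pi_{p+1}=1$, and with $\gamma_i=0$ if $\omega_\kappa=0$. Let $F$ be the orthogonal projection onto the span of the last $m-p$ left singular vectors. Define

$$h^0(x)=\sum_{i=\kappa}^p\gamma_i\,q(\theta_i)\,\Pi_{i+1}\,e_i,\qquad h^1(x)=\lambda^{-12}\,\Pi_\kappa^2\,F\,G(\lambda^8Mx'').\tag{6}$$

By (5), $\gamma_i\le\lambda^{-3-(i-\kappa)}$. Hence $|h|,\|J_h\|\lesssim\lambda^{-3}$. The second derivatives of $h^0$ are $\lesssim\lambda^{-1}$, and those of $h^1$ are $\lesssim\lambda^4$.

**Lemma 3** (Cost of a Perturbation). *At every point, $\Phi(A+J_h)\le(1+\lambda^{-p})\Phi(A)+1$.*

*Proof.* The rows and columns of $J=J_h$ with index below $\kappa$ vanish, and $\|J\|_F\le1$. Apply Golden–Thompson to the block matrices in the definition of $\Phi$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and $\cosh\sigma_i\le1+\omega_i$, we get

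$$\Phi(A+J)\le\Phi(A)+\sum_i\omega_iJ_{ii}+(1+\omega_\kappa)\|J\|_F^2.\tag{7}$$

Put $t_i=\lambda^{-2(i-\kappa)}\Pi_i$ and $\Sigma=\sum_{i=\kappa}^{p+1}t_i$, so that $\Pi_\kappa\le\Sigma\le2$. Since $\partial\theta_j/\partial x_i=\delta_{ij}$ for $i,j\le p$,

$$\sum_i\omega_i\,\partial_ih^0_i=\lambda^{-3}\omega_\kappa\sum_{i=\kappa}^p\big(\tfrac12t_{i+1}-t_i\big)\le\lambda^{-3}\omega_\kappa\big(t_{p+1}-\tfrac12\Sigma\big).$$

By (5), $\omega_\kappa t_{p+1}\le\lambda^{\kappa-1-2p}\omega_1\le\lambda^{-p}\Phi(A)$.

Since $|q|\,|\beta'|\lesssim\sqrt\beta$, the gradient of $q(\theta_i)\Pi_{i+1}$ has norm $\lesssim\sqrt{\Pi_{i+1}}$. Therefore

$$\|J_{h^0}\|_F^2\lesssim\sum_i\gamma_i^2\,\Pi_{i+1}\le\lambda^{-4}\Sigma,\qquad\|J_{h^1}\|_F\lesssim\lambda^{-4}\Pi_\kappa\le\lambda^{-4}\Sigma.$$

The contribution of $h^1$ to the sum in (7), and the term $\omega_\kappa\|J\|_F^2$, are thus both $\lesssim\lambda^{-4}\omega_\kappa\Sigma$. They are absorbed by $-\frac12\lambda^{-3}\omega_\kappa\Sigma$. The remaining term $\|J\|_F^2$ is at most $1$. ∎

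**Lemma 4** (One Scale). *Let $A:\mathbb R^m\to\mathbb R^{m\times m}$ be $\lambda^{-2p-2}$-Lipschitz. There is a smooth $H:\mathbb R^m\to\mathbb R^m$, with $|H|\le1$, $\|J_H\|\lesssim1$ and second derivatives $\lesssim\lambda^4$, such that*

$$\Phi(A(x)+J_H(x))\le e^{2\lambda^{-p}}\big(\Phi(A(x))+1\big)\quad\text{for all }x.\tag{8}$$

*Moreover, every disc of radius $m$ contains a set of diameter at most $1$ on which $H$ is $\lambda^{-15}$-rough.*

*Proof.* *Construction.* Take the $m+1$ tilings by cubes of side $\Omega=\lambda^{p+1}$ that are shifted by $i\Omega/(m+1)$, $0\le i\le m$, in every coordinate. Each coordinate of a point is at distance less than $\Omega/(2m+2)$ from the walls of at most one tiling. So every point lies at depth at least $\Omega/(2m+2)$ in some cube.

For each cube $\mathcal I$ choose a smooth cutoff $0\le\chi_{\mathcal I}\le1$. It vanishes outside $\mathcal I$ and at depth at most $1$, equals $1$ at depth at least $\Omega/(4m+4)$, and has first and second derivatives $\lesssim1/\Omega$.

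A *color* is a pair consisting of a tiling and a matrix from Lemma 2(a). There are $Q$ colors. For a color $b$ and a cube $\mathcal I$ of its tiling, let $h_{\mathcal I,b}$ be (6), formed from the value of $A$ at the center of $\mathcal I$, the matrix of $b$, and $G_b$. Set

$$H=\frac1Q\sum_{b,\mathcal I}\chi_{\mathcal I}h_{\mathcal I,b}.$$

At most $Q$ terms are active at any point, which gives the size bounds.

Up to an error $\lesssim\lambda^{-p-1}$, the matrix $A(x)+J_H(x)$ is a convex combination of $A(x)$ and the matrices $A(x)+J_{h_{\mathcal I,b}}(x)$ with $x\in\mathcal I$. Also, $A$ varies by $\lesssim\lambda^{-p-1}$ on each cube. Lemma 3 and the properties of $\Phi$ now give (8).

*Roughness.* Let $D$ be a disc of radius $m$. Then $\chi_{\mathcal I}=1$ on $D$ for some cube $\mathcal I$. In the right singular basis attached to $\mathcal I$, the directions of $D$ with $x_1=\dots=x_p=0$ form a space $E$ of dimension at least $m-3p\ge4p$. Let $M$ and its right inverse $M^\sharp:\mathbb R^p\to E$ be given by Lemma 2(a). Let $a$ be the color formed by $M$ and the tiling of $\mathcal I$.

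Move the center of $D$ by at most $2\sqrt p$ along $E$ to a point $x^0$ where all the phases $\theta_i$ of $h_{\mathcal I,a}$ are integers. There $\Pi_\kappa=1$. Choose $t\in[0,\lambda]^p$ with $\lambda^8M(x^0)''+t\in\lambda\mathbb Z^p$, and consider the $\lambda^p$ points

$$x(z)=x^0+\lambda^{-8}M^\sharp(t+z),\qquad z\in\{1,\dots,\lambda\}^p.$$

They lie in $D$, at distance $\lesssim\lambda^{-7}$ from $x^0$. For each color, at most one cutoff is nonzero on this set.

Replace each term $\chi h^0$ by its first-order Taylor polynomial at $x^0$, at a cost $\lesssim\lambda^{-15}$. Freeze each amplitude $\chi\Pi_\kappa^2$ at $x^0$, at a cost $\lesssim\lambda^{-17}$. With an error $\lesssim\lambda^{-15}$, we obtain

$$H(x(z))\approx\alpha_0(z)+\frac{\lambda^{-12}}Q\Big(F_aG_a(z)+\sum_{b\ne a}F_bG_b(\alpha_b(z))\Big).$$

Here the maps $\alpha_0,\alpha_b$ are affine, $\|F_b\|\le1$, and $F_a$ is an orthogonal projection of rank $m-p$.

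Suppose $H$ is $\lambda^{-15}$-flat on a subset of these points, with matrix $P$. The row space of $P$ meets the range of $F_a$ in dimension at least $p$. Let $P'$ have $p$ orthonormal rows in this intersection. Multiplying by $Q\lambda^{12}P'$ gives (4) on the subset, with $P_b=P'F_b$ and a left side $\lesssim\lambda^{-3}$. So the subset has fewer than $s_0\le\lambda^{1/2}$ points, and $N$ such subsets cannot cover $\lambda^p$ points. ∎

**Lemma 5** (All Scales). *Let $R=\lambda^{20p\lambda^p}$. There is a smooth $\varphi:\mathbb R^m\to\mathbb R^m$ with $\varphi(0)=0$ and $\|J_\varphi\|\le\lambda^{37}$ that is $2nr$-rough on every disc of radius $r\ge1$ satisfying one of two conditions: $r<R$, or the center has norm at most $\lambda^{38}r$.*

*Proof.* Put $\ell_j=\lambda^{20j}$ and $j_*=p\lambda^p$, so that $R=\ell_{j_*}$. For $j=j_*-1,\dots,0$ in turn, obtain $H_j$ from Lemma 4 with

$$A_j(x)=\sum_{\substack{j<i<j_*\\ i\equiv j\ (\mathrm{mod}\ p)}}J_{H_i}(\ell_jx/\ell_i).$$

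This is allowed, since $A_j$ has Lipschitz constant $\lesssim\lambda^{4-20p}$.

Each residue class modulo $p$ has $\lambda^p$ indices. By (8), the sum of $J_{H_j}(x/\ell_j)$ over a class has potential at most $e^2(m+\lambda^p)$. Its norm is therefore $\lesssim\ln\lambda$.

For $j\ge j_*$ put $H_j=\chi H$, where $H$ comes from Lemma 4 with $A\equiv0$. The smooth cutoff $\chi$ equals $1$ for $2\le|x|\le\lambda^{59}$, is supported in $1\le|x|\le\lambda^{59}+1$, and has first and second derivatives $\lesssim1$. Define

$$\psi(x)=\sum_{j\ge0}\ell_jH_j(x/\ell_j).$$

At each point, at most three terms with $j\ge j_*$ are active. Hence $\psi$ is smooth and $\|J_\psi\|\le\lambda$.

Consider a disc of radius $3m\ell_j$. If $j\ge j_*$, assume its center has norm at most $3m\lambda^{58}\ell_j$. It then contains a disc of radius $m\ell_j$ on which $\chi(x/\ell_j)=1$: shift the center by $2m\ell_j$ within the disc, away from the origin.

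In either case, the disc contains a set of diameter at most $\ell_j$ on which the $j$th term is $\lambda^{-15}\ell_j$-rough. On this set, the terms with $i<j$ sum to at most $2\lambda^{-20}\ell_j$ in norm. The terms with $i>j$ differ from an affine map by

$$\lesssim\sum_{i>j}\lambda^4\ell_j^2/\ell_i\lesssim\lambda^{-16}\ell_j.$$

So $\psi$ is $\frac12\lambda^{-15}\ell_j$-rough on the disc.

Finally, set $\varphi(x)=\lambda^{36}\big(\psi(3mx)-\psi(0)\big)/(3m)$. Given a disc as in the statement, choose $j$ with $\ell_j\le r<\ell_{j+1}$ and use the concentric disc of radius $\ell_j$. The roughness is at least $\lambda^{21}\ell_j/(6m)\ge\lambda r/(6m)\ge2nr$. ∎

### B. Closed-Loop Lower Bound and Failure of Separation

Consider the plant (2) with

$$f(\xi,\zeta)=(s,\varphi(s)),\qquad s=\zeta-\varphi(\xi),\qquad g\equiv0.\tag{9}$$

It satisfies $f(f(x)+Bu)=(u,\varphi(u))$, so Assumption 2 holds. Without noise, $\xi_{k+2}=u_k$, and zero input gives $x_k=0$ for $k\ge2$.

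**Theorem 1** (Lower Bound). *There are absolute constants $c,C>0$ with the following property. For every even $n\ge14$ and $\Lambda\ge n^C$, there are a smooth plant of the form (9) in $\mathcal C(n,\Lambda)$ and a number $R\ge\exp(\Lambda^{cn})$ such that every design with at most $\Lambda^{cn}$ pieces satisfies, on every trajectory:*

*(a) $\operatorname{diam}X_k\ge2\min(2^k,R)$ for all $k$;*

*(b) if $|u_k|\le R$ for all large $k$, then $\liminf_k2^{-k}\operatorname{diam}X_k>0$.*

*In particular, every such design has level at least $R$. On a noise-free trajectory, either the framer is unbounded or $|x_k|>R$ infinitely often.*

*Proof.* Take $\lambda=\lfloor\Lambda^{1/75}\rfloor$, and take $\varphi$ and $R$ from Lemma 5. Then $\|J_f\|\le(1+\lambda^{37})^2\le\Lambda$. Since $p\ge n/28$, both $\lambda^{p/2}$ and $\ln R$ are at least $\Lambda^{cn}$.

Say that $X_k$ *carries* a disc $D$ if it contains $\{\xi\}\times(\varphi(\xi)+D)$ for some $\xi$. It then carries every disc inside $D$. The set $X_0$ carries a disc of radius $1$.

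Suppose $X_k$ carries a disc $D$ of radius $r$ to which Lemma 5 applies. No measurement excludes any state, so (3) gives

$$X_{k+1}\supseteq\{(s,\varphi(s)):s\in D\}+(0,u_k).\tag{10}$$

Intersect the pieces of $X_{k+1}-(0,u_k)$ with the convex hull of this graph. Lemma 1 yields a set $\{z\}\times D'$ in one of the intersections, where $D'$ has radius $2r$. Necessarily $z\in D$ and $D'\subseteq\operatorname{conv}\varphi(D)$. Thus $X_{k+1}$ carries the disc $D'-\varphi(z)+u_k$, which has

$$\text{radius }2r\quad\text{and center of norm at most }2\lambda^{37}r+|u_k|.\tag{11}$$

Applying this with $r=\min(2^k,R/2)$ proves (a) by induction.

For (b), start at a sufficiently late time from a carried disc of radius $R/2$. If $r\ge R/2$ and $|u_k|\le R$, the center in (11) has norm at most $\lambda^{38}\cdot2r$. So Lemma 5 applies at every later step, and the radius keeps doubling. The last assertion follows from (b) and $\xi_{k+2}=u_k$. ∎

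A separated design first selects an observer whose width stays bounded regardless of the input. By (b), none exists for this plant with at most $\Lambda^{cn}$ pieces. The separation principle of [9] presupposes such an observer, and Assumptions 1 and 2 cannot replace that hypothesis. Part (a) covers every feedback law, including the nonlinear terms of [9], [10].

Part (a) also holds for the observable plant obtained by taking $g(x)=\xi$ in (9), provided the design uses output injection. By this we mean that, for some adaptively chosen gains $L_k$,

$$X_{k+1}\supseteq\{f(x)+Bu_k+L_k(y_k-g(x)):x\in X_k\}.$$

The observer of [9], [10] has this property. Since $g$ is constant on vertical discs, (10) still holds up to a translation, which is all that the proof of (a) uses.

### C. Control Design

Let $n\ge2$ be even, $\Lambda\ge n$, and $\mathcal G\in\mathcal C(n,\Lambda)$. Here $O(t)$ denotes a quantity of norm at most $\Lambda^Ct$, and $d_k=\operatorname{diam}X_k$.

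The map $T(\xi,\zeta)=(\xi,\zeta+f_1(\xi))$ and its inverse are $2\Lambda$-Lipschitz. Given $r_0,r_1\in\mathbb R^m$, extend $r_k$ with period two and put $\bar x_k=T^{-1}(r_k,r_{k+1})$. This is a noise-free trajectory for some input $\bar u_k$.

For any $\hat x_k\in X_k$, apply the feedback

$$u_k=r_{k+2}-\pi(\hat x_k),\qquad\pi(x)\triangleq f_2(x)+f_1(\zeta+f_1(\xi)).\tag{12}$$

The second block of $T(x_{k+1})$ equals $\pi(x_k)+u_k+O(1)=r_{k+2}+O(1+d_k)$. Up to noise, it is also the first block of $x_{k+2}$. Hence

$$|x-\bar x_k|=O(1+d_{k-2}+d_{k-1}+d_k)\qquad(x\in X_k,\ k\ge2).\tag{13}$$

Points of $X_0$ and $X_1$ have norm $O(1+|r_0|+d_1)$.

**Theorem 2** (One Interval Observer). *For even $n\ge2$ and $\Lambda\ge n$, every plant in $\mathcal C(n,\Lambda)$ has a design of level at most $\exp(\Lambda^{Cn})$ in which each $X_k$ is a single parallelotope, that is, an interval in adaptively chosen linear coordinates.*

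*Proof.* Obtain $X_{k+1}$ by applying Proposition 2(2) to $\operatorname{conv}Z_{k+1}$. Then $d_{k+1}\le n(\Lambda d_k+2\sqrt n)$, so $d_0,\dots,d_3=O(1)$. Let $\epsilon=\Lambda^{-C_1}$, where the absolute constant $C_1$ is chosen last. No constant in $O(\cdot)$ will depend on it.

*Choice of the orbit.* The map

$$(r_0,r_1)\mapsto\big(\bar x_0,\ (f,g)(\bar x_0),\ \bar x_1,\ (f,g)(\bar x_1)\big)$$

is $O(1)$-Lipschitz on $\mathbb R^n$. Apply Proposition 1 on the ball of radius $\bar\rho=2\Lambda\epsilon^{-1}\exp(\epsilon^{-c_0n})$ about the origin. We obtain a sub-ball of radius $2\Lambda\rho$, with $\epsilon\rho\ge1$, on which the map is within $O(\epsilon\rho)$ of an affine map. Use its center as $(r_0,r_1)$ in (12).

Compare antipodal points of the sub-ball. All the affine approximants have linear parts of norm $O(1)$. For large $C_1$, those of $\bar x_0$ and $\bar x_1$ also have inverses of norm at most $4\Lambda$.

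The image of the sub-ball under the $k$th orbit map contains the ball $\mathcal B_k$ of radius $\rho$ about $\bar x_k$. Composing the approximants shows that, on $\mathcal B_k$, the pair $(f,g)$ is within $O(\epsilon\rho)$ of an affine map. Its linear part $(\mathsf A_k,\mathsf C_k)$ has norm $O(1)$.

*Width near the orbit.* Suppose $X_k\subseteq\mathcal B_k$. Every $\delta'\in X_{k+1}-X_{k+1}$ lies in $n\operatorname{conv}(Z_{k+1}-Z_{k+1})$, so

$$\delta'=n\mathsf A_k\delta+O(\epsilon\rho),\qquad\delta\in X_k-X_k,\qquad\mathsf C_k\delta=O(\epsilon\rho).$$

Here $\delta$ is a convex combination of differences of states consistent with $y_k$.

If also $X_{k+1}\subseteq\mathcal B_{k+1}$, apply this twice. Every element of $X_{k+2}-X_{k+2}$ equals $n^2\mathsf A_{k+1}\mathsf A_k\delta+O(\epsilon\rho)$, where $|\delta|\le2\rho$ and both $\mathsf C_k\delta$ and $\mathsf C_{k+1}\mathsf A_k\delta$ are $O(\epsilon\rho)$.

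Now use Assumption 2 with $x=\bar x_k$, $x'=\bar x_k+\delta/(2\Lambda)$ and $u=\bar u_k$. These points lie in $\mathcal B_k$ and their successors lie in $\mathcal B_{k+1}$. Substituting the affine approximations gives $\mathsf A_{k+1}\mathsf A_k\delta=O(\epsilon\rho)$. Therefore $d_{k+2}=O(\epsilon\rho)$.

*Induction.* Choose $C_2$ so that both this estimate and the bounds on $d_0,\dots,d_3$ are at most $\Lambda^{C_2}\epsilon\rho$. Then choose $C_1$ so large that the right side of (13) is at most $\rho$ whenever the three widths in it obey this bound.

If the bound holds up to time $k+1$, with $k\ge2$, then $X_k\subseteq\mathcal B_k$ and $X_{k+1}\subseteq\mathcal B_{k+1}$. So it holds at time $k+2$, and hence at all times. The level is $O(\bar\rho)\le\exp(\Lambda^{Cn})$. ∎

Theorem 2 is an existence result, and we do not claim an efficient way to find the orbit or the coordinates. It gives boundedness rather than convergence to the origin. By Theorem 1, convergence together with a bounded convex framer is impossible in general.

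**Theorem 3** (Separation with Many Boxes). *For even $n\ge2$ and $\Lambda\ge n$, every plant in $\mathcal C(n,\Lambda)$ has a framer satisfying (3) that, for every input, uses at most $\Lambda^{Cn}$ boxes and has diameter at most $\Lambda^C$. With the feedback (12) and $r_0=r_1=0$, its level is at most $\Lambda^C$.*

*Proof.* Let $X_{k+1}$ be the union of the closed unit lattice cubes that meet $Z_{k+1}$. Clearly $d_0,d_1=O(1)$.

Every point of $X_{k+2}$ ends a two-step trajectory with inputs $u_k,u_{k+1}$ and disturbances in $[-2,2]^n$, whose first two states are consistent with $y_k,y_{k+1}$. Compare it with the true trajectory using Assumptions 1 and 2. This gives $d_{k+2}=O(1)$.

A set of this diameter contains at most $\Lambda^{Cn}$ lattice cubes. The bound on the level follows from (13) with $\bar x_k=0$. ∎

Theorems 1–3 together prove (1).

## V. Illustrative Example

The doubling mechanism can be checked by hand in the plane. Take (9) with $m=1$ and

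$$\varphi(s)=18\sum_{j=0}^{29}6^j\big(\cos(2\pi s/6^j)-1\big),\qquad|\varphi'|<3400.$$

An interval of length $\ell\in[1.5\cdot6^j,\,9\cdot6^j)$, with $0\le j\le29$, contains three consecutive multiples of $6^j/2$. Consider the second difference of $\varphi$ at these points:

- The terms below $j$ contribute zero.
- The $j$th term contributes $\pm72\cdot6^j$.
- The terms above $j$ contribute at most $18\cdot6^j\pi^2/5<36\cdot6^j$ in absolute value.

So the convex hull of the graph contains a vertical segment of length $18\cdot6^j\ge2\ell$.

Starting from $\ell=2$, the argument of Theorem 1 shows that every design with one piece has $\operatorname{diam}X_k\ge6^{30}>2\times10^{23}$ for all $k\ge77$. In contrast, $u\equiv0$ gives $|s_k|\le3401$ and $|x_k|<1.2\times10^7$ under all admissible noise.

In this example every scale adds a constant to the Lipschitz bound, so the gap is singly exponential. Lemma 3 is what allows $\Lambda^{cn}$ scales to share one Jacobian bound in higher dimensions.

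## VI. Conclusion and Future Work

For two-block strict-feedback plants that are reconstructible in two steps, with even $n\ge14$ and $\Lambda\ge n^C$, the worst-case optimal level of one-step convex framers is $\exp(\Lambda^{\Theta(n)})$. Better gains, linear coordinates, convex set representations and feedback laws can affect only the constant in the exponent. The number of pieces needed for a polynomial level, or for separation throughout the class, is $\Lambda^{\Theta(n)}$.

The constants are not optimized, and the hard plant is a worst-case construction. Nonlinear coordinates or two-step propagation remove the difficulty for that plant. It remains open whether the lower bound holds for observable plants under exact measurement intersection, and what the optimal level is when $\Lambda$ is fixed and $n$ grows.
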